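# On pooling and the uniqueness of distance covariance among U-statistics of low order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance covariance is known to be unique among rigid motion invariant, scale equivariant weighted $L_2$ distances of characteristic functions. We show that the weighted $L_2$ form need not be assumed. Let $D$ be a nonzero, non-negative functional that has these invariance properties, vanishes under independence, and has an unbiased estimator based on at most five observations. Suppose that pooling two populations with a common marginal never gives a larger value of $D$ than both populations have. Then $D$ is a positive multiple of squared distance covariance, up to terms of third and higher order in the departure from independence. Under second moment conditions, the two tests are asymptotically equivalent under independence and under contiguous alternatives. If $\sqrt D$ is convex under such pooling, the higher order terms vanish. These statements fail for six observations. Without invariance, the convex version of the conditions characterizes the kernel measures of dependence on arbitrary sets.

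## 1. Introduction

The distance covariance $\mathcal V(X,Y)$ of random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ with finite first moments vanishes exactly when they are independent (Székely et al., 2007; Székely and Rizzo, 2009). It is a weighted $L_2$ distance between the characteristic functions $f_{X,Y}$ and $f_Xf_Y$, a form considered earlier by Feuerverger (1993). Székely and Rizzo (2012) proved that rigid motion invariance and scale equivariance leave only one choice of weight, subject to an integrability condition. The square $\mathcal V^2$ has an unbiased estimator based on four observations (Székely and Rizzo, 2014).

That uniqueness theorem compares distance covariance only with measures built in the same way. Why should a measure of dependence be a function of $f_{X,Y}-f_Xf_Y$ at all, and why a quadratic one? The measures of Hoeffding (1948b) and of Bergsma and Dassios (2014), which use five and four observations, are not of this form. Invariance does not force the form either. Example 1 below uses four observations, has all the invariance of $\mathcal V^2$, and gives a different test.

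Our answer rests on one qualitative requirement: pooling two populations in which one of the variables has the same distribution should not produce more dependence than either population had. Absolute covariance, mutual information and Wasserstein measures of dependence all meet it. We prove that a non-negative functional that vanishes under independence, is estimable from five observations, and meets this requirement must be a function of $f_{X,Y}-f_Xf_Y$. If it is also invariant and nonzero, its leading term is a positive multiple of $\mathcal V^2$. Under a convex version of the requirement there are no other terms. The range is sharp: three observations allow only the zero functional, and with six the uniqueness is lost.

On axioms for dependence measures see Rényi (1959) and Móri and Székely (2019). For extensions of distance covariance and their relation to kernels see Gretton et al. (2005), Lyons (2013), Sejdinovic et al. (2013), Böttcher et al. (2018) and Guella (2022). These extensions start from a quadratic form in the difference between the joint law and the product of its marginals. Here that form is a conclusion. The behavior of measures of association under pooling was studied for $2\times2$ tables by Good and Mittal (1987).

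## 2. U-statistic based covariance

Let $\mathcal X$ and $\mathcal Y$ be arbitrary sets. All our conditions are imposed only on finitely supported laws $P$ of $Z=(X,Y)$. We write $u,v$ for the marginals and put
$$\Delta=P-u\otimes v .$$
Let $M(\mathcal X)$ be the space of finitely supported signed measures on $\mathcal X$ with total mass zero. Then $\Delta\in M(\mathcal X)\otimes M(\mathcal Y)$.

**Definition.** A functional $D$ is a *dependence measure of order $m$* if $D\ge0$, $D=0$ on product laws, and
$$D(P)=E\,h(Z_1,\dots,Z_m) \tag{2.1}$$
for some symmetric function $h$, where the $Z_i$ are i.i.d. with law $P$.

No regularity of $h$ is assumed, and $D$ is not required to characterize independence. Condition (2.1) says that on each finite set $D$ is a polynomial of degree at most $m$ in the probabilities. This polynomial determines $h$ (cf. Halmos, 1946). A measure of order $m$ also has every higher order. We denote its U-statistic by $U_n(D)$.

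Since
$$\Delta=\tfrac12E\,(\delta_{X_1}-\delta_{X_2})\otimes(\delta_{Y_1}-\delta_{Y_2}),$$
every non-negative quadratic form $Q(\Delta)$ is a dependence measure of order four. One such form is
$$\mathcal V^2=\sum_{x,y}\sum_{x',y'}|x-x'|\,|y-y'|\,\Delta(x,y)\Delta(x',y').$$

On $\mathbb R^p\times\mathbb R^q$ we use the invariance condition of Székely and Rizzo (2012):
$$D(a_1+b_1C_1X,\;a_2+b_2C_2Y)=b_1b_2\,D(X,Y) \tag{2.2}$$
for all vectors $a_i$, orthogonal matrices $C_i$ and numbers $b_i>0$.

Mixing two populations can create dependence when both marginals differ, as in Simpson's paradox. When one marginal is shared, this confounding is absent. We therefore consider the following conditions, for all $0\le\theta\le1$ and all $P,P'$ *with the same $X$-marginal or the same $Y$-marginal*:
$$D(\theta P+(1-\theta)P')\le\max\{D(P),D(P')\}, \tag{P}$$
$$\sqrt{D(\theta P+(1-\theta)P')}\le\theta\sqrt{D(P)}+(1-\theta)\sqrt{D(P')}. \tag{P*}$$
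Condition (P) concerns only the way $D$ ranks laws, and it follows from (P\*). When one marginal is fixed, $u\otimes v$ is affine in $P$. Hence (P) holds for every jointly quasi-convex discrepancy between $P$ and $u\otimes v$, and (P\*) holds for the square of every seminorm of $\Delta$.

For the proofs, fix finite sets $A\subset\mathcal X$ and $B\subset\mathcal Y$, and regard laws on $A\times B$ as matrices. The kernel $h$ extends to a symmetric $m$-linear form on all real $A\times B$ matrices, and $D$ to a homogeneous polynomial. Thus
$$D(u\otimes v+\Delta)=\sum_{k=0}^mD_k(u,v,\Delta), \tag{2.3}$$
where $D_k$ is homogeneous of degree $k$ in $\Delta$, and of degree $m-k$ in each of $u$ and $v$.

Call $u,v$ *positive* if all their entries are positive. In that case $u\otimes v+\Delta$ is a law for every small $\Delta\in M(A)\otimes M(B)$, so
$$D_0=D_1=0,\qquad D_2\ge0 .$$
Identities proved for positive $u,v$ extend to all marginals by continuity. They are therefore consistent when $A$ and $B$ are enlarged.

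## 3. Uniqueness for at most five observations

**Theorem 1.** *Let $D$ be a nonzero dependence measure of order $m\le5$ on $\mathbb R^p\times\mathbb R^q$ that satisfies (2.2) and (P). Then there is a constant $c>0$ with the following properties.*

*(i) $D=c\mathcal V^2+R$, where $R$ depends on $P$ only through $\Delta$. On each finite set, $R$ is a polynomial in $\Delta$ with no terms of degree less than three. It vanishes on all mixtures of two product laws.*

*(ii) If (P\*) holds, then $D=c\mathcal V^2$.*

*(iii) Suppose that $h$ is measurable. Let $X,Y$ be independent, not necessarily finitely supported, with $E|X|^2$, $E|Y|^2$ and $Eh^2$ finite. Then*
$$U_n(D)-c\,U_n(\mathcal V^2)=O_P(n^{-3/2}),$$
*and the same holds under every contiguous sequence of alternatives.*

In (ii) the kernels coincide, so the equality extends to all laws for which they are integrable. In (iii), $nU_n(\mathcal V^2)$ has a continuous limit law when $X,Y$ are nonconstant, so the two tests have the same asymptotic local power. The weighted $L_2$ functionals of Székely and Rizzo (2012) have order four and satisfy (P\*), so they are covered by (ii).

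The main step uses no geometry.

**Theorem 2.** *Let $D$ be a nonzero dependence measure of order $m\le5$ on arbitrary sets $\mathcal X\times\mathcal Y$. Then $m\ge4$, and the following hold.*

*(i) If (P) holds, then $D=Q(\Delta)+R$, where $Q$ is a nonzero non-negative quadratic form that does not depend on the marginals, and $R$ is as in Theorem 1(i).*

*(ii) Condition (P\*) holds if and only if there is a map $\varphi$ from $\mathcal X\times\mathcal Y$ into a Hilbert space such that*
$$D(P)=\|E_P\,\varphi-E_{u\otimes v}\,\varphi\|^2 .$$

We need three lemmas. The first concerns polynomials that vanish on matrices of rank one. The general theory is due to De Concini et al. (1980), but a direct argument suffices here. For rank statistics, the need for four observations appears in Král' and Pikhurko (2013).

**Lemma 1.** *Let $D$ be a dependence measure of order $m\le5$.*

*(a) For positive $u,v$ and for $\nu\in M(A)$, $\eta\in M(B)$, there are constants $\ell_i$, all zero if $m\le3$, such that*
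$$D\big((u+s\nu)\otimes(v+r\eta)+t\,\nu\otimes\eta\big)=t^2\big(\ell_0+\ell_1r+\ell_2s+\ell_3(rs+t)\big). \tag{3.1}$$

*(b) If $D_2\equiv0$ on $A\times B$, then $D\equiv0$ on $A\times B$.*

**Proof.** (a) The polynomial
$$\Pi(a,b,c,d)=D(a\,u\otimes v+b\,u\otimes\eta+c\,\nu\otimes v+d\,\nu\otimes\eta)$$
is homogeneous of degree $m$ and non-negative near $(1,0,0,0)$. Near that point it vanishes when $ad=bc$, because its argument is then $a^{-1}(au+c\nu)\otimes(av+b\eta)$, a multiple of a product law. Thus $d=bc/a$ is at least a double root for an open set of $(a,b,c)$.

By Gauss's lemma, $(ad-bc)^2$ divides $\Pi$. The quotient is homogeneous of degree $m-4$, or zero if $m\le3$. Substituting $(a,b,c,d)=(1,r,s,rs+t)$ gives (3.1).

(b) We may take $m=5$. Since $D\ge0$ and $D_3$ is odd in $\Delta$, also $D_3=0$. The map $(\lambda,u,v,\Delta)\mapsto\lambda(u\otimes v+\Delta)$ gives smooth coordinates near each positive matrix of rank one, and in these coordinates $D=O(|\Delta|^4)$. All third derivatives of $D$ therefore vanish at such a matrix $K$, that is,
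$$h(K,K,\cdot,\cdot,\cdot)=0. \tag{3.2}$$
This is a polynomial identity in the two factors of $K$, so it holds for every matrix of rank one.

Let $K_i=\nu_i\otimes\eta_i$ with $\nu_i\in M(A)$ and $\eta_i\in M(B)$. By (3.2),
$$D\Big(u\otimes v+\sum_{i=1}^4t_iK_i\Big)=120\,t_1t_2t_3t_4\;h(u\otimes v,K_1,K_2,K_3,K_4).$$
The left side is non-negative for small $t_i$ of either sign, so the coefficient is zero. Matrices of the form $K_i$ span $M(A)\otimes M(B)$, and hence $D_4=0$.

Now $D=O(|\Delta|^5)$, and the argument for (3.2) gives $h(K,\cdot,\cdot,\cdot,\cdot)=0$ for every $K$ of rank one. Therefore $h=0$. $\square$

A function is quasi-convex if its value on any segment is at most the larger of its values at the endpoints. If $G$ is smooth and quasi-convex on an open convex set, then its Hessian is non-negative on the kernel of $dG$, since otherwise $G$ would have a strict local maximum on a line. In two variables this gives the classical inequality (Arrow and Enthoven, 1961)
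$$G_{ss}G_t^2-2G_{st}G_sG_t+G_{tt}G_s^2\ge0. \tag{3.3}$$

**Lemma 2.** *(a) Let $g$ be a polynomial that is non-negative on an open interval $I$, and suppose that $t^2g(s)$ is quasi-convex on $I\times\mathbb R$. Then $g$ is convex on $I$, and if $g$ is affine it is constant.*

*(b) Let $F(u,\nu)$ be a polynomial, defined for positive laws $u$ on $A$ and $\nu\in M(A)$, which is a non-negative quadratic form in $\nu$ and is jointly quasi-convex. If $s\mapsto F(u+s\nu,\nu)$ is affine for all $u,\nu$, then $F$ does not depend on $u$.*

**Proof.** (a) At $t=1$, inequality (3.3) reads $2g\,(2gg''-3g'^2)\ge0$. Thus $2gg''\ge3g'^2$ wherever $g>0$. Unless $g\equiv0$, that set is dense in $I$, and both claims follow.

(b) Apply (a) to $F(u+s\nu,t\nu)=t^2F(u+s\nu,\nu)$. The affine function is constant, so
$$\partial_uF(u,\nu)[\nu]=0\quad\text{for all }u,\nu, \tag{3.4}$$
where the brackets contain the direction of differentiation. Let $H$ be the Hessian of $F$ at $(u,\nu)$, and put $e=(\nu,0)$. Differentiating (3.4) in a direction $(\xi,\zeta)$ gives
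$$H\big(e,(\xi,\zeta)\big)=-\partial_uF[\zeta]. \tag{3.5}$$

By (3.4), $e\in\ker dF$, and by (3.5), $H(e,e)=0$. Since $H$ is non-negative on $\ker dF$, the Cauchy–Schwarz inequality shows that $H(e,\cdot)$ vanishes on $\ker dF$.

Suppose that $F(u,\nu)>0$, and let $\zeta\in M(A)$ be arbitrary. Since $\partial_\nu F[\nu]=2F\ne0$, there is a number $\lambda$ with $(0,\zeta-\lambda\nu)\in\ker dF$. Then (3.5) and (3.4) give
$$\partial_uF[\zeta]=\lambda\,\partial_uF[\nu]=0 .$$
If $F(u,\nu)=0$, the point is a minimum, and again $\partial_uF=0$. $\square$

For $\nu,\nu'\in M(\mathbb R^p)$, define the energy form
$$\mathcal E(\nu,\nu')=-\sum_{x,x'}|x-x'|\,\nu(x)\nu'(x').$$

**Lemma 3.** *Let $\beta$ be a bilinear form on $M(\mathbb R^p)$ that is multiplied by $b$ whenever both arguments are transformed by a map $x\mapsto a+bCx$, with $b>0$ and $C$ orthogonal. Then $\beta$ is a multiple of $\mathcal E$.*

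**Proof.** We treat the symmetric and alternating parts separately. For symmetric $\beta$ the argument is standard. Put $\rho(x,x')=\beta(\delta_x-\delta_{x'},\delta_x-\delta_{x'})$. Then
$$\beta(\nu,\nu')=-\tfrac12\sum_{x,x'}\rho(x,x')\,\nu(x)\nu'(x'), \tag{3.6}$$
and the hypothesis makes $\rho$ a multiple of $|x-x'|$.

For alternating $\beta$, put $k(x,y)=\beta(\delta_x-\delta_0,\delta_y-\delta_0)$ and
$$\omega(x,y,z)=\beta(\delta_y-\delta_x,\delta_z-\delta_x)=k(x,y)+k(y,z)+k(z,x).$$
Let $x',y',z'$ be the midpoints of the sides opposite $x,y,z$. Reflection in the point $z'$ gives $\omega(x,z',y)=\omega(y,z',x)=-\omega(x,z',y)$. Hence $k(x,y)=k(x,z')+k(z',y)$, and similarly for the other sides. It follows that
$$\omega(x,y,z)=\omega(x,z',y')+\omega(z',y,x')+\omega(y',x',z)+\omega(x',y',z').$$
Each triple on the right is the image of $(x,y,z)$ under a homothety of ratio $\pm\frac12$. Thus $\omega=2\omega$, so $\omega=0$ and $\beta=0$. $\square$

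**Proof of Theorem 2.** If $m\le3$, Lemma 1(a) shows that the non-negative form $D_2(u,v,\cdot)$ vanishes on all $\nu\otimes\eta$. These span its domain, so $D_2=0$, and $D=0$ by Lemma 1(b). Hence $m\ge4$. From now on we take $m=5$ and assume (P).

*The quadratic term.* Fix a positive $v$. The function
$$D_2(u,v,\Delta)=\lim_{t\to0}t^{-2}D(u\otimes v+t\Delta)$$
is jointly quasi-convex in positive $u$ and $\Delta\in M(A)\otimes M(B)$. Indeed, for any two such pairs and small $t$, the arguments on the right are laws with marginal $v$, so (P) applies.

Fix $\eta$ and put $F(u,\nu)=D_2(u,v,\nu\otimes\eta)$. By (3.1), $F(u+s\nu,\nu)=\ell_0+\ell_2s$. Lemma 2(b) shows that $D_2(u,v,\nu\otimes\eta)$ does not depend on $u$.

Next let $K=\nu\otimes\eta$ and $K'=\nu'\otimes\eta'$. We have
$$D_2(u,v,K+K')+D_2(u,v,K-K')=2D_2(u,v,K)+2D_2(u,v,K').$$
The right side is constant in $u$. By Lemma 2(a), both terms on the left are convex in $u$ along every line. They are therefore affine, and so constant, again by Lemma 2(a). By polarization, $D_2$ does not depend on $u$. Exchanging $X$ and $Y$ shows that it does not depend on $v$. Thus $D_2=Q(\Delta)$, and $Q\neq0$ by Lemma 1(b).

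*The higher terms.* Take $A,B$ large enough that $Q\ne0$ on $A\times B$. Fix positive $u,v$, a direction $\xi\in M(A)$, and $\Delta$ with $\kappa=Q(\Delta)>0$. Near the origin, the function
$$G(s,t)=D\big((u+s\xi)\otimes v+t\Delta\big)=\kappa t^2+\sum_{k=3}^5g_k(s)t^k$$
is quasi-convex, and $\deg g_k\le5-k$ by (2.3). At $s=0$, inequality (3.3) becomes
$$4\kappa^2g_3''\,t^5+O(t^6)\ge0 .$$
Since $t$ can have either sign, the constant $g_3''$ is zero.

Therefore $G(s,t)=a(t)+s\,b(t)$, where $a(t)=\kappa t^2+O(t^3)$ and $b(t)=O(t^3)$. Suppose that $b\not\equiv0$, and let $b_0t^j$ be its lowest term. Then (3.3) at $s=0$ gives
$$0\le a''b^2-2a'bb'=2\kappa b_0^2(1-2j)\,t^{2j}+O(t^{2j+1}),$$
which is false for small $t\neq0$. Hence $b\equiv0$.

The matrices $\Delta$ with $Q(\Delta)>0$ are dense, so no $D_k$ depends on $u$. By symmetry, none depends on $v$. In particular (3.1) does not depend on $r$ or $s$, so $\ell_1=\ell_2=\ell_3=0$. Thus $R=D-Q$ vanishes when $\Delta=\nu\otimes\eta$. For the mixture $\theta\,u_1\otimes v_1+(1-\theta)\,u_2\otimes v_2$ we have
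$$\Delta=\theta(1-\theta)(u_1-u_2)\otimes(v_1-v_2).$$
This proves (i).

*The convex case.* Under (P\*), the function $t\mapsto\sqrt{D(u\otimes v+t\Delta)}$ is convex on $[0,1]$ and vanishes at zero, where its slope is $\sqrt{Q(\Delta)}$. Hence $D\ge Q$. So $R$ is itself a dependence measure of order five, and it has no quadratic term. Lemma 1(b) gives $R=0$.

Let $\varphi(x,y)$ be the class of $(\delta_x-\delta_{x_0})\otimes(\delta_y-\delta_{y_0})$ in the Hilbert space generated by $Q$, where $x_0,y_0$ are fixed. This gives the representation in (ii). Conversely, that representation makes $\sqrt D$ a seminorm of $\Delta$, which implies (P\*). $\square$

**Proof of Theorem 1.** Let $Q$ be given by Theorem 2, and write $Q(\cdot,\cdot)$ for its bilinear form. As a limit of $t^{-2}D(u\otimes v+t\Delta)$, it inherits (2.2). For fixed $\eta,\eta'$, Lemma 3 gives
$$Q(\nu\otimes\eta,\nu'\otimes\eta')=\mathcal E(\nu,\nu')\,\beta(\eta,\eta').$$
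The coefficient $\beta$ satisfies the hypothesis of Lemma 3 on $\mathbb R^q$, so $\beta=c\,\mathcal E$. Thus $Q=c\mathcal V^2$, and $c>0$ because $Q$ is nonzero and non-negative. Parts (i) and (ii) follow.

For (iii), let $h_R$ be the symmetric kernel of $R$, of order five. Since $R=O(|\Delta|^3)$, its second derivatives vanish at every finitely supported product law. Hence
$$h_R(\delta_{z_1},\delta_{z_2},u\otimes v,u\otimes v,u\otimes v)=0$$
for all points $z_1,z_2$ and all finitely supported $u,v$. The left side is homogeneous of degree three in each of $u$ and $v$. Comparing coefficients gives the pointwise identity
$$\sum_\sigma h_R\big(z_1,z_2,(x_3,y_{\sigma(3)}),(x_4,y_{\sigma(4)}),(x_5,y_{\sigma(5)})\big)=0,$$
where $\sigma$ runs over the permutations of $\{3,4,5\}$.

Under the product law in (iii), $h_R$ is square integrable and the six terms have the same integral for almost all $z_1,z_2$. Therefore $E(h_R\mid Z_1,Z_2)=0$. The variance formula of Hoeffding (1948a) now gives $E\,U_n(R)^2=O(n^{-3})$. Tightness is preserved under contiguity, which completes the proof. $\square$

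## 4. Equivalent definitions

Distance covariance can also be defined with (P\*) replaced by two conditions on rankings. Let $P_\theta=\theta P+(1-\theta)\,u\otimes v$ be the law obtained when a proportion $1-\theta$ of the pairs is mismatched at random. Consider the requirement that equal mismatching preserve comparisons:
$$D(P)\le D(P')\ \Longrightarrow\ D(P_\theta)\le D(P'_\theta),\qquad0<\theta<1. \tag{4.1}$$

**Corollary 1.** *The nonzero dependence measures of order at most five that satisfy (2.2), (P) and (4.1) are exactly the positive multiples of $\mathcal V^2$.*

**Proof.** These multiples satisfy the conditions. Conversely, divide the conclusion of (4.1) by $\theta^2$ and let $\theta\to0$. By Theorem 1(i), laws with equal $D$ have equal $\mathcal V^2$. Comparison with a product law shows that $D=0$ implies $\mathcal V^2=0$.

Any two positive values of $D$ can be made equal by rescaling $X$ in one of the laws, so $\mathcal V^2/D$ is constant on $\{D>0\}$. Evaluating this ratio at $P_\theta$ and letting $\theta\to0$ shows that the constant is $1/c$. $\square$

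For two samples, quasi-convexity alone gives an exact characterization of the maximum mean discrepancies of Gretton et al. (2012).

**Corollary 2.** *Let $d(u,u')\ge0$ be defined for finitely supported laws on a set, with $d(u,u)=0$. Suppose that $d$ is jointly quasi-convex and has an unbiased estimator based on $k$ observations from $u$ and $l$ from $u'$, where $k+l\le5$. Then*
$$d(u,u')=\|E_u\varphi-E_{u'}\varphi\|^2$$
*for a map $\varphi$ into a Hilbert space. If the set is $\mathbb R^p$, and applying any $x\mapsto a+bCx$ to both laws multiplies $d$ by $b$, then $d$ is a multiple of the energy distance $\mathcal E(u-u',u-u')$.*

**Proof.** We may assume $l\le2$. For positive $u$, the polynomial $F(u,\nu)=d(u,u+\nu)$ has degree at most $l$ in $\nu$, and has the local minimum $0$ at $\nu=0$. It is thus zero if $l<2$, and a non-negative quadratic form in $\nu$ if $l=2$. By homogeneity in $\nu$, it is quasi-convex on the whole domain of Lemma 2(b).

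For $l=2$, the polynomial $d(u+s\nu,u+t\nu)$ is divisible by $(s-t)^2$. The quotient is free of $t$ and has degree at most $k-2\le1$ in $s$. Hence $F(u+s\nu,\nu)$ is affine in $s$, and by Lemma 2(b) $F$ does not depend on $u$. This gives the representation. The last claim follows from Lemma 3. $\square$

Theorem 2 also restricts rank statistics. Suppose that $D$ has order at most five, satisfies (P), and is invariant under strictly increasing maps of a real $X$. Let $Y$ be a fair binary label with class laws $u_0,u_1$. By Theorem 2(i) and (3.6), $D$ is a constant times $\sum_x(u_0(x)-u_1(x))^2$. It therefore cannot distinguish uniform classes on $\{1,2\},\{3,4\}$ from uniform classes on $\{1,3\},\{2,4\}$. The measures of Hoeffding and of Bergsma and Dassios do distinguish them, so both violate (P).

Finally, replace $b_1b_2$ in (2.2) by $(b_1b_2)^\alpha$, where $0<\alpha<2$. In Lemma 3, $\rho$ becomes a multiple of $|x-x'|^\alpha$, and the last equation becomes $\omega=2^{2-\alpha}\omega$. Theorem 1 then holds for $\alpha$-distance covariance, with moments of order $2\alpha$ in (iii).

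## 5. Sharpness of the conditions

Write $f=f_{X,Y}$ and $\gamma(t,s)=f(t,s)-f_X(t)f_Y(s)$. Let $w_p(t)$ be the multiple of $|t|^{-1-p}$ for which
$$\int(1-\cos\langle t,x\rangle)\,w_p(t)\,dt=|x|,$$
and let $\|\cdot\|$ be the $L_2$ norm with weight $w=w_p(t)w_q(s)$. Then $\mathcal V^2=\|\gamma\|^2$ and $\int|\hat\nu|^2w_p=\mathcal E(\nu,\nu)$. We identify $\mathbb R$ with the first coordinate axis in each space.

On a fixed finite set, each integrand below is a polynomial in $P$ and is $O(\min\{1,|t|^2\}\min\{1,|s|^2\})$. Its integral against $w$ is therefore a polynomial of no higher degree. In each case (2.2) follows by a change of variables.

**Example 1. Condition (P) cannot be dropped.** The measure
$$D=\mathcal V^2+\|f(t,s)f(2t,2s)-f(t,2s)f(2t,s)\|^2$$
has order four. At $u=v=\delta_0$ and $\Delta=\nu\otimes\eta$, its quadratic term is
$$\mathcal V^2+\|(\hat\nu(2t)-\hat\nu(t))(\hat\eta(2s)-\hat\eta(s))\|^2 .$$
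Take $\eta=\delta_0-\delta_1$. The value is $8$ for $\nu=\delta_0-\delta_1$ and $16$ for $\nu=\delta_1-\delta_2$, while $\mathcal V^2=4$ in both cases.

Thus $D_2(u,v,\cdot)$ is not proportional to $\mathcal V^2$ for nearby positive $u,v$. For every $c$, the statistic $nU_n(D-c\mathcal V^2)$ then has a nondegenerate limit. Both (i) and (iii) of Theorem 1 fail.

**Example 2. Parts (i) and (iii) fail for six observations.** The measure
$$D=\iint|\gamma(t,s)|^2\big(3+|f_X(t)|^2+|f_Y(s)|^2\big)\,w\,dt\,ds$$
has order six. For $C\ge3$, the function $|z|^2(C+|\zeta|^2)$ is convex on $\{(z,\zeta)\in\mathbb C^2:|\zeta|\le1\}$, because its second derivative in a direction $(a,b)$ is at least
$$2(C+|\zeta|^2)|a|^2-8|\zeta||a||z||b|+2|z|^2|b|^2\ge0 .$$
Hence (P) holds. For $\Delta=\nu\otimes\eta$,
$$\frac{D_2}{\mathcal V^2}=3+\frac{\mathcal E(\nu*u,\nu*u)}{\mathcal E(\nu,\nu)}+\frac{\mathcal E(\eta*v,\eta*v)}{\mathcal E(\eta,\eta)} .$$
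If $u$ is uniform on $\{0,1,2\}$, the middle term is $1/3$ for $\nu=\delta_0-\delta_1$ and $5/9$ for $\nu=\delta_0-\delta_2$. We conclude as in Example 1.

**Example 3. Part (ii) fails for six observations.** Put
$$J(\gamma,\psi)(t,s)=\operatorname{Re}\big[\gamma(t,s)\overline{\psi(t,s)}-\gamma(t,-s)\overline{\psi(t,-s)}\big],$$
and let $N=\|\gamma\|^2$, $G=\|J(\gamma,\gamma)\|^2$ and $D=N+\varepsilon G$. The quartic terms $|f_X|^2|f_Y|^2$ cancel in $J(\gamma,\gamma)$, so $D$ has order six.

For $X=Y$ uniform on $\{0,1,2\}$ and $t=s=2\pi/3$, we have $J(\gamma,\gamma)=-1$. Thus $G$ is a nonzero quartic form in $\Delta$, and $D$ is not a multiple of $\mathcal V^2$.

To verify (P\*), differentiate along a segment at a point $\gamma\ne0$. Write the direction as $\lambda\gamma+\psi$, with $\lambda$ real and $\psi$ orthogonal to $\gamma$ in the real inner product. Put $d=\|\psi\|$ and $x=|\lambda|\sqrt G$. Since $|\gamma|\le2$,
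$$|J(\gamma,\gamma)|\le4,\qquad\|J(\gamma,\psi)\|\le4d,\qquad\iint|J(\psi,\psi)|\,w\le2d^2,\qquad G\le16N .$$
Consequently, with absolute implied constants,
$$N'=2\lambda N,\quad N''=2\lambda^2N+2d^2,\quad G'=4\lambda G+O(d\sqrt G),\quad G''=12\lambda^2G+O(xd+d^2).$$
It follows that
$$2\sqrt D\,(\sqrt D)''=D''-\frac{D'^2}{2D}=2d^2+6\varepsilon x^2+O(\varepsilon xd+\varepsilon d^2+\varepsilon^2x^2).$$
This is non-negative when $\varepsilon$ is a sufficiently small positive constant. A point with $\gamma=0$ is a minimum of $\sqrt D$, so convexity holds across it as well.

**Example 4. The remainder in (i) can be nonzero.** Let $(a_0,a_1,a_2,a_3)=(0,1,2,-3)$ and
$$T=\iint\det\big[\gamma(a_jt,a_ks)\big]_{j,k=1}^3\,w\,dt\,ds=\iint\det\big[f(a_jt,a_ks)\big]_{j,k=0}^3\,w\,dt\,ds .$$
The determinants agree by the Schur complement formula. The integral is real, has order four, and is shift invariant because $\sum a_j=0$.

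We have $|\gamma|\le2$, and dilating the arguments multiplies $\|\cdot\|$ by a constant. Hence $|T|\le C\|\gamma\|^2$, and the second derivative of $T$ in a direction $\psi$ is at most $C\|\psi\|^2$ in absolute value. For small $\varepsilon$, therefore, $\mathcal V^2+\varepsilon T$ is non-negative and convex in $\Delta$, and it satisfies (P).

For $X=Y$ uniform on $\{0,1,2,3\}$, the second determinant factors. Summing over the permutations $\sigma$ of $\{0,1,2,3\}$, we obtain
$$T=4^{-4}\Big(\sum_{\sigma}\operatorname{sgn}(\sigma)\,|\sigma(1)+2\sigma(2)-3\sigma(3)|\Big)^2=4^{-4}(-4)^2\neq0 .$$

## 6. Summary

A dependence measure that is estimable from five observations and satisfies the pooling condition (P) depends on the joint law only through its difference from the product of the marginals. Under (P\*) it is the squared Hilbert norm of a linear image of that difference. With rigid motion invariance and scale equivariance added, a nonzero measure satisfying (P) has a positive multiple of $\mathcal V^2$ as its leading term. Given second moments, its test is asymptotically the distance covariance test near independence. Under (P\*), or under (P) and (4.1), the measure is exactly that multiple. Theorem 1 fails with six observations, and without (P) it fails already with four.
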